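# A short proof of cone feasibility for a rounding procedure in semidefinite optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Mohammad-Nezhad and Terlaky round a central solution of a semidefinite optimization problem to a complementary, approximately feasible solution by means of two least squares problems. Their main theorem states that the rounded blocks are positive definite once the complementarity gap is below an explicit threshold. We give a short proof under their standing assumptions, which include strict primal-dual feasibility and a gap of at most one. Both least squares problems have the same form, and a two-line estimate based on the zero step settles both. The proof uses no determinants and removes two possibly exponential factors from the threshold. It also yields an explicit threshold, of a weaker form, for strictly feasible solutions in a neighborhood of the central path.

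## 1 Introduction

In linear optimization, an interior solution near the end of the central path reveals which variables vanish on the optimal set. One sets these variables to zero and corrects the others to obtain an exact optimal solution, see Ye [12] and Roos, Terlaky, and Vial [10]. Illés, Peng, Roos, and Terlaky [6] developed such a rounding procedure for sufficient linear complementarity problems. For semidefinite optimization (SDO), the optimal partition is due to Goldfarb and Scheinberg [4], and its approximation from interior solutions to Mohammad-Nezhad and Terlaky [8]. The latter authors then gave a rounding procedure for SDO [7], whose cone feasibility is established in Theorem 4 of that report. Ding, Yurtsever, Cevher, Tropp, and Udell [2] analyzed a related least squares recovery under strict complementarity and uniqueness, with semidefiniteness imposed as a constraint.

The proof in [7] treats the primal and the dual corrections separately. It vectorizes each least squares problem, solves the normal equations by Cramer's rule, and bounds every coordinate by Hadamard's inequality. The dual residual is then estimated block by block. We know of no simpler proof in the literature. All our comparisons with [7] refer to the report of July 2017.

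In this paper, we replace those computations by one observation: the minimizer of $\|Lu-v\|^2+\|u\|^2$ does at least as well as $u=0$. This estimate is standard in Tikhonov regularization, see e.g., [3], and comparison with a trial point is also used in Lemma 4.4 of [2]. Our contribution is to show that it controls both rounding steps and gives Theorem 4 of [7] with better constants. We use no lemma of [7], and we reprove the eigenvalue bounds that [7] imports from [8]. Sturm's error bound [11] serves only to define two constants that occur in the statement of the theorem.

Section 2 fixes the notation and proves two elementary lemmas. Section 3 contains the proof of the main theorem. Section 4, on which that proof does not depend, treats solutions near the central path. Section 5 concludes.

## 2 Preliminaries

Let $\mathbb S^n$ be the space of symmetric $n\times n$ matrices with $\langle X,S\rangle:=\operatorname{tr}(XS)$, and let $\mathbb S^n_+$ be its positive semidefinite cone. Given $C,A^1,\dots,A^m\in\mathbb S^n$ and $b\in\mathbb R^m$, put $\mathcal AX:=(\langle A^i,X\rangle)_{i=1}^m$, with adjoint $\mathcal A^Ty=\sum_i y_iA^i$. We consider the primal-dual pair

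$$
\min\{\langle C,X\rangle \mid \mathcal AX=b,\ X\succeq0\},\qquad \max\{b^Ty\mid \mathcal A^Ty+S=C,\ S\succeq 0\}.
$$

As in [7], the $A^i$ are linearly independent, and there is a feasible $(X^0,y^0,S^0)$ with $X^0,S^0\succ0$. Then the optimal sets are nonempty and compact, and optimal solutions satisfy $X^*S^*=0$. For each $\mu>0$ there is exactly one feasible solution with $XS=\mu I$, the *central solution*. See [1] for these facts.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the induced operator norm, and $\lambda_{[i]}$ for the $i$th largest eigenvalue. Set

$$
a:=\|\mathcal A\|_{\rm op},\qquad \alpha:=\min\{a,a^2\},\qquad \|\mathcal A^v\|:=\Big(\sum_{i=1}^m\|A^i\|^2\Big)^{1/2}\ge a .
$$

Any two feasible solutions satisfy $\langle X-X',S-S'\rangle=(y'-y)^T\mathcal A(X-X')=0$, that is,

$$
\langle X',S\rangle+\langle X,S'\rangle=\langle X,S\rangle+\langle X',S'\rangle. \tag{1}
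$$

For a feasible solution we put $\mu:=\langle X,S\rangle/n$.

Let $\mathcal B$ and $\mathcal N$ be the ranges of optimal $X^*$ and $S^*$ of maximal rank, and let $\mathcal T:=(\mathcal B+\mathcal N)^\perp$. These subspaces form the *optimal partition*, and their dimensions are $n_{\mathcal B},n_{\mathcal N},n_{\mathcal T}$. As in [7], we assume throughout that $n_{\mathcal B},n_{\mathcal N}\ge1$. The condition number $\sigma$ of [7] is

$$
\sigma:=\min\Big\{\max_{X^*}\lambda_{[n_{\mathcal B}]}(X^*),\ \max_{S^*}\lambda_{[n_{\mathcal N}]}(S^*)\Big\}>0,
$$

where the maxima are over the optimal sets. (In [7] these eigenvalues are written as the smallest eigenvalues of the restrictions to $\mathcal B$ and $\mathcal N$.)

The theorem of [7] involves two further constants, $c>0$ and $\gamma\in(0,1]$. They are constants for which $X$ and $S$ lie within distance $c(n\mu)^\gamma$ of optimal matrices, see [8] or Lemma 2.2 in [9]. Optimal matrices have rank at most $n_{\mathcal B}$ and $n_{\mathcal N}$, respectively. Hence Weyl's inequality [5] gives, with a factor $\sqrt n$ to spare,

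$$
\lambda_{[n_{\mathcal B}+1]}(X),\ \lambda_{[n_{\mathcal N}+1]}(S)\ \le\ \delta:=c\sqrt n\,(n\mu)^\gamma\qquad\text{if } n\mu\le1. \tag{2}
$$

This is the form in which $c$ and $\gamma$ enter [7], see inequality (3) there. Our proofs are valid for any $c$ and $\gamma$ such that (2) holds at the solution being rounded.

**Remark 1.** Such constants exist uniformly for all feasible solutions with $n\mu\le1$. Indeed, (1) with $(X',S')=(X^0,S^0)$ bounds these solutions:

$$
\operatorname{tr}X+\operatorname{tr}S\le K:=\frac{1+\langle X^0,S^0\rangle}{\min\{\lambda_{\min}(X^0),\lambda_{\min}(S^0)\}}. \tag{3}
$$

Fix an optimal pair $(X^*,S^*)$. The optimal sets are cut out of the feasible sets by the linear equations $\langle X,S^*\rangle=0$ and $\langle X^*,S\rangle=0$, and by (1) these are violated by at most $n\mu$. Now apply Sturm's bound (Theorem 3.3 in [11]): if an affine subspace $\mathcal L$ meets $\mathbb S^n_+$, then on each bounded subset of $\mathbb S^n_+$ the distance to $\mathcal L\cap\mathbb S^n_+$ is at most a constant times $\operatorname{dist}(\cdot,\mathcal L)^{2^{-d}}$. Here the integer $d\ge 0$ is the degree of singularity.

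The first lemma is known [8]. Its proof is the usual orthogonality argument for central solutions, cf. [1, 10].

**Lemma 1.** *Every central solution satisfies $\lambda_{[n_{\mathcal B}]}(X)\ge\sigma/n$ and $\lambda_{[n_{\mathcal N}]}(S)\ge\sigma/n$.*

*Proof.* Let $X^*$ and $S^*$ attain the maxima in the definition of $\sigma$. By (1), the nonnegative numbers $\langle X^*,S\rangle$ and $\langle X,S^*\rangle$ sum to $n\mu$. Since $S=\mu X^{-1}$, the positive semidefinite matrix $X^{-1/2}X^*X^{-1/2}$ has trace at most $n$. Thus $X^*\preceq nX$, and so $\sigma\le\lambda_{[n_{\mathcal B}]}(X^*)\le n\lambda_{[n_{\mathcal B}]}(X)$. The argument for $S$ is symmetric. □

The second lemma is the regularization estimate mentioned in Section 1.

**Lemma 2.** *Let $L$ be a linear map between Euclidean spaces, and let $u$ be the unique minimizer of $\|Lu-v\|^2+\|u\|^2$. Then*

$$
\|Lu-v\|\le\|v\|,\qquad \|u\|\le\min\{1,\|L\|_{\rm op}\}\,\|v\|.
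$$

*Proof.* Comparison with the zero vector gives $\|Lu-v\|^2+\|u\|^2\le\|v\|^2$. The gradient vanishes at $u$, so $u=L^T(v-Lu)$, and therefore also $\|u\|\le\|L\|_{\rm op}\|v\|$. □

## 3 Rounding a central solution

Let $(X,y,S)$ be a central solution. An orthogonal change of basis, applied to the data and the variables, preserves all the constants of Section 2. We may therefore assume that $X$ is diagonal with nonincreasing entries, so that $S=\mu X^{-1}$ is diagonal with nondecreasing entries. Split the indices into consecutive groups of sizes $n_{\mathcal B},n_{\mathcal T},n_{\mathcal N}$, and write $Z_{\mathcal B},Z_{\mathcal T},Z_{\mathcal N}$ for the diagonal blocks of a matrix $Z$.

This is the grouping of eigenvectors used in Section 3 of [7]. That section assumes throughout its condition (4), which separates the groups and includes $n\mu<1$. From that condition we keep only $n\mu\le1$.

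The procedure retains $X_{\mathcal B}$ and $S_{\mathcal N}$ and discards

$$
R_X:=X-\operatorname{Diag}(X_{\mathcal B},0,0),\qquad R_S:=S-\operatorname{Diag}(0,0,S_{\mathcal N}).
$$

It then corrects the retained blocks.

### 3.1 Primal least squares problem

Problem (11) of [7] reads

$$
\min\big\{\|e\|^2+\|\Delta X\|^2 \;\big|\; \mathcal A\operatorname{Diag}(\Delta X,0,0)-e=\mathcal AR_X\big\}. \tag{4}
$$

Its solution $(e^*,\Delta X^*)$ defines $\tilde X_{\mathcal B}:=X_{\mathcal B}+\Delta X^*$ and $\tilde X:=\operatorname{Diag}(\tilde X_{\mathcal B},0,0)$. Since $\mathcal A\tilde X-b=e^*$, the primal infeasibility is $\epsilon_p:=\|e^*\|$.

Apply Lemma 2 with $L\Delta X=\mathcal A\operatorname{Diag}(\Delta X,0,0)$ and $v=\mathcal AR_X$. As $\|L\|_{\rm op}\le a$ and $\|v\|\le a\|R_X\|$, we get

$$
\epsilon_p\le a\|R_X\|,\qquad \|\Delta X^*\|\le\alpha\|R_X\|. \tag{5}
$$

### 3.2 Dual least squares problem

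Problem (18) of [7] reads

$$
\min\big\{\|E\|^2+\|\Delta S\|^2+\|\Delta y\|^2 \;\big|\; \mathcal A^T\Delta y+\operatorname{Diag}(0,0,\Delta S)-E=R_S,\ E_{\mathcal N}=0\big\}. \tag{6}
$$

Its solution $(E^*,\Delta y^*,\Delta S^*)$ defines $\tilde y:=y+\Delta y^*$, $\tilde S_{\mathcal N}:=S_{\mathcal N}+\Delta S^*$, and $\tilde S:=\operatorname{Diag}(0,0,\tilde S_{\mathcal N})$. Since $\mathcal A^T\tilde y+\tilde S-C=E^*$, the dual infeasibility is $\epsilon_d:=\|E^*\|$.

The constraints say that $-\Delta S$ is the $\mathcal N$-block of $\mathcal A^T\Delta y-R_S$, and that $E$ is the rest of this matrix. The objective is therefore $\|\mathcal A^T\Delta y-R_S\|^2+\|\Delta y\|^2$, with $\Delta y$ free. Moreover, $\|\Delta S\|\le a\|\Delta y\|$, because the $\mathcal N$-block of $R_S$ is zero. Lemma 2 with $L=\mathcal A^T$ and $v=R_S$ gives

$$
\epsilon_d\le\|R_S\|,\qquad\|\Delta S^*\|\le\alpha\|R_S\|. \tag{7}
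$$

### 3.3 Cone feasibility

We have $\tilde X\tilde S=0$ by construction, so it remains to compare the corrections with the retained blocks. For $k\ge1$ let

$$
\rho(k):=\max\Big\{\frac{n\sqrt k\,\mu}{\sigma},\ c\sqrt{nn_{\mathcal T}}\,(n\mu)^\gamma\Big\}.
$$

If $n_{\mathcal T}=0$, the second term in each of the two thresholds below is read as $+\infty$.

**Theorem 1.** *Under the assumptions of Section 2, let $(X,y,S)$ be a central solution with $n\mu\le1$. Then $\epsilon_p\le\sqrt2\,a\rho(n_{\mathcal N})$ and $\epsilon_d\le\sqrt2\,\rho(n_{\mathcal B})$. If in addition*

$$
\mu\le\bar\mu:=\min\left\{\frac{\sigma^2}{2\alpha n^2\sqrt{\max\{n_{\mathcal B},n_{\mathcal N}\}}},\ \frac1n\left(\frac{\sigma}{2\alpha cn\sqrt{nn_{\mathcal T}}}\right)^{1/\gamma}\right\},
$$

*then $\tilde X_{\mathcal B},\tilde S_{\mathcal N}\succ0$.*

*Proof.* Lemma 1, the equation $XS=\mu I$, and (2) give, in this order,

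$$
X_{\mathcal B},S_{\mathcal N}\succeq\frac\sigma nI,\qquad S_{\mathcal B},X_{\mathcal N}\preceq\frac{n\mu}\sigma I,\qquad X_{\mathcal T},S_{\mathcal T}\preceq\delta I .
$$

Hence

$$
\|R_X\|^2=\|X_{\mathcal T}\|^2+\|X_{\mathcal N}\|^2\le2\rho(n_{\mathcal N})^2,\qquad \|R_S\|^2=\|S_{\mathcal B}\|^2+\|S_{\mathcal T}\|^2\le2\rho(n_{\mathcal B})^2. \tag{8}
$$

The bounds on $\epsilon_p$ and $\epsilon_d$ follow from (5) and (7). The condition $\mu\le\bar\mu$ says exactly that $2\alpha\rho(k)\le\sigma/n$ for $k=n_{\mathcal B}$ and $k=n_{\mathcal N}$. In that case (5), (7), and (8) give

$$
\|\Delta X^*\|,\ \|\Delta S^*\|\le\frac{\sigma}{\sqrt2\,n}.
$$

The Frobenius norm dominates the spectral norm, so $\tilde X_{\mathcal B},\tilde S_{\mathcal N}\succeq\big(1-\tfrac1{\sqrt2}\big)\tfrac\sigma nI\succ0$. □

To state the original theorem, let $r(k):=k(k+1)/2$. Let $\pi_p$ be the product of the column norms of $I+L^TL$, where $L$ is the matrix of the map in Section 3.1 in the standard orthonormal basis of $\mathbb S^{n_{\mathcal B}}$. Let $\pi_d$ be the product of the column norms of $I+\mathcal A\mathcal A^T$, which is the matrix $\mathcal H$ of [7].

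**Corollary 1** (Theorem 4 in [7])**.** *Under the assumptions of Section 2, let $(X,y,S)$ be a central solution with $n\mu\le 1$. Put $\vartheta_1:=2n^2\|\mathcal A^v\|^2$, $\vartheta_2:=2cn\sqrt{nn_{\mathcal T}}\,\|\mathcal A^v\|^2$, and*

$$
\tilde\mu:=\min\left\{\frac{\sigma^2}{\vartheta_1\max\{\pi_p\sqrt{r(n_{\mathcal B})n_{\mathcal N}},\ \pi_d\sqrt{mn_{\mathcal B}}\}},\ \frac1n\left(\frac{\sigma}{\vartheta_2\max\{\pi_p\sqrt{r(n_{\mathcal B})},\ \pi_d\sqrt m\}}\right)^{1/\gamma}\right\}.
$$

*If $\mu\le\tilde\mu$, then $\tilde X_{\mathcal B},\tilde S_{\mathcal N}\succ0$.*

*Proof.* The matrices defining $\pi_p$ and $\pi_d$ have diagonal entries at least $1$, so $\pi_p,\pi_d\ge1$. Since also $r(n_{\mathcal B}),m\ge1$ and $\|\mathcal A^v\|^2\ge\alpha$, we have $\tilde\mu\le\bar\mu$. □

**Remark 2.** By the same comparisons, (5), (7), and (8) imply all four estimates in Lemmas 1 and 2 of [7].

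**Remark 3.** Suppose that $\|A^i\|\ge1$ for all $i$, as holds for integer data. Then $\pi_d\ge\prod_i(1+\|A^i\|^2)\ge2^m$, and a termwise comparison gives $\bar\mu\ge2^mn^{-1/2}\tilde\mu$.

## 4 Rounding an approximate solution

Now let $(X,y,S)$ be feasible with $X,S\succ0$ and $\lambda_{\max}(XS)\le\tau\lambda_{\min}(XS)$ for some $\tau\ge1$. Section 4 of [7] proposes two variants of the procedure for such a solution, and asserts their cone feasibility for a small gap without working out a bound. In our notation, one takes either an eigenbasis of $X$ with nonincreasing eigenvalues or an eigenbasis of $S$ with nondecreasing eigenvalues. One then forms $R_X$ and $R_S$ as before and solves (4) and (6).

The derivation of (5) and (7) used neither centrality nor diagonality, so these bounds remain valid. The new feature is that one discarded matrix may have off-diagonal entries. We control them by semidefiniteness, in the spirit of Lemma 4.3 in [2].

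**Theorem 2.** *Under the assumptions of Section 2, let $(X,y,S)$ be strictly feasible with $\lambda_{\max}(XS)\le\tau\lambda_{\min}(XS)$ and $n\mu\le1$. Put $\omega:=\tau\sqrt{2nK\delta}$, with $\delta$ and $K$ as in (2) and (3). Then both variants satisfy $\epsilon_p\le a\omega$ and $\epsilon_d\le\omega$. They give $\tilde X_{\mathcal B},\tilde S_{\mathcal N}\succ0$ if in addition*

$$
\mu<\frac1n\left(\frac{\sigma^2}{2\alpha^2\tau^4cKn^{7/2}}\right)^{1/\gamma}.
$$

*Proof.* The last condition is equivalent to $\alpha\omega<\sigma/(n\tau)$. By (5) and (7), it suffices to prove

$$
X_{\mathcal B},S_{\mathcal N}\succeq\frac{\sigma}{n\tau}I,\qquad\|R_X\|,\|R_S\|\le\omega. \tag{9}
$$

The argument is symmetric under the exchange of $(X,\mathcal B)$ and $(S,\mathcal N)$, so we assume that $X$ is diagonal. Then $W:=\mu X^{-1}$ is diagonal with nondecreasing entries. The eigenvalues of $X^{1/2}SX^{1/2}$ are those of $XS$ and have mean $\mu$, so they lie in $[\mu/\tau,\tau\mu]$. Thus

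$$
W/\tau\preceq S\preceq\tau W .
$$

Take $X^*$ and $S^*$ as in the proof of Lemma 1. By (1),

$$
\langle X^*,X^{-1}\rangle\le\frac\tau\mu\langle X^*,S\rangle\le n\tau,\qquad\langle S^*,W^{-1}\rangle=\frac1\mu\langle S^*,X\rangle\le n .
$$

As in that proof, $X^*\preceq n\tau X$ and $S^*\preceq nW$. Hence $X_{\mathcal B}\succeq\frac\sigma{n\tau}I$ and $S_{\mathcal N}\succeq W_{\mathcal N}/\tau\succeq\frac\sigma{n\tau}I$.

Next, (2) and (3) give $\|R_X\|^2\le\delta\operatorname{tr}X\le\omega^2$. For $i\le n-n_{\mathcal N}$ we have

$$
S_{ii}\le\tau W_{ii}\le\tau\lambda_{[n_{\mathcal N}+1]}(W)\le\tau^2\lambda_{[n_{\mathcal N}+1]}(S)\le\tau^2\delta .
$$

Every nonzero entry of $R_S$ lies in a row or a column with such an index. Since $S_{ij}^2\le S_{ii}S_{jj}$,

$$
\|R_S\|^2\le2\sum_{i\le n-n_{\mathcal N}}\sum_{j=1}^nS_{ii}S_{jj}\le2n\tau^2\delta K=\omega^2 .
$$

This proves (9). □

## 5 Concluding remarks

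Cone feasibility of the rounding procedure of [7] rests on two facts. On the central path, the retained blocks have eigenvalues at least $\sigma/n$. Each correction has norm at most $\alpha$ times that of the discarded matrix. For complementarity gaps of at most one, these facts prove the main theorem of [7] without the factors $\pi_p$ and $\pi_d$. The resulting threshold still depends on $\sigma$, $c$, and $\gamma$, so it can be very small. As in [7], the rounded solution satisfies the linear constraints only approximately.

## References

[1] E. de Klerk. *Aspects of Semidefinite Programming: Interior Point Algorithms and Selected Applications*. Kluwer, 2002.

[2] L. Ding, A. Yurtsever, V. Cevher, J. A. Tropp, and M. Udell. An optimal-storage approach to semidefinite programming using approximate complementarity. arXiv:1902.03373.

[3] H. W. Engl, M. Hanke, and A. Neubauer. *Regularization of Inverse Problems*. Kluwer, 1996.

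[4] D. Goldfarb and K. Scheinberg. Interior point trajectories in semidefinite programming. *SIAM Journal on Optimization*, 8(4):871–886, 1998.

[5] R. A. Horn and C. R. Johnson. *Matrix Analysis*. Cambridge University Press, 2012.

[6] T. Illés, J. Peng, C. Roos, and T. Terlaky. A strongly polynomial rounding procedure yielding a maximally complementary solution for $P_*(\kappa)$ linear complementarity problems. *SIAM Journal on Optimization*, 11(2):320–340, 2000.

[7] A. Mohammad-Nezhad and T. Terlaky. A rounding procedure for semidefinite optimization. ISE Technical Report 17T-009, Lehigh University, July 2, 2017. A later version appeared in *Operations Research Letters*, 47, 2019.

[8] A. Mohammad-Nezhad and T. Terlaky. On the identification of the optimal partition for semidefinite optimization. ISE Technical Report 17T-008, Lehigh University, 2017.

[9] A. Mohammad-Nezhad and T. Terlaky. Parametric analysis of semidefinite optimization. arXiv:1808.00587.

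[10] C. Roos, T. Terlaky, and J.-P. Vial. *Interior Point Methods for Linear Optimization*. Springer, 2005.

[11] J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM Journal on Optimization*, 10(4):1228–1248, 2000.

[12] Y. Ye. On the finite convergence of interior-point algorithms for linear programming. *Mathematical Programming*, 57(1):325–335, 1992.
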